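# Sampling with Moment Constraints: Linear Convergence by an Exchange of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment constraint can be imposed on Langevin dynamics or Stein variational gradient descent (SVGD) by tilting the target with a time-dependent Lagrange multiplier. Liu, Tong and Liu (2021) showed that their constraint controlled gradient flow converges linearly in KL divergence under a log-Sobolev like inequality. We prove this theorem, with the same hypotheses and constants, by evaluating one identity at two multipliers. The argument has no case distinction, and it also applies to several constraints and to discrete time. We give short proofs of the other four convergence theorems of that paper as well. One of them has an incorrect prefactor, as a Gaussian example shows; we prove it with a corrected prefactor and a rate at least as fast.

## 1 Introduction

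Many sampling algorithms are descent methods for the KL divergence to a target density $p_0^*$ on $\mathbb R^d$. Langevin dynamics (Jordan et al., 1998) and SVGD (Liu & Wang, 2016) are two examples. If the samples must also meet a fairness or safety requirement on average, the problem becomes

$$\min_q \ \mathrm{KL}(q\,\|\,p_0^*)\quad\text{s.t.}\quad \mathbb E_q[g]\le 0. \tag{1}$$

Liu, Tong and Liu (2021), cited below as LTL, introduced two flows for (1). Each moves the current density $q_t$ towards a tilted target $p^*_{\lambda_t}\propto p_0^*e^{-\lambda_t g}$. The primal-dual flow updates $\lambda_t$ by gradient ascent. The constraint controlled flow chooses $\lambda_t$ so that any constraint violation decays at least at a prescribed rate $\alpha$. We take as their main theorem the linear convergence of the second flow to the solution $q^*$ (their Theorem 2.10):

$$\mathrm{KL}(q_t\,\|\,q^*)\le e^{-\alpha t}\,\mathrm{KL}(q_0\,\|\,q^*).$$

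The difficulty is that the log-Sobolev hypothesis concerns the moving target $p^*_{\lambda_t}$, while the conclusion concerns $q^*$.

**Our Contribution** i) We prove the main theorem at full strength by an exchange argument, which also works in discrete time (Proposition 2.11). ii) We derive the other four theorems of LTL from the complementarity relation used in that argument. Both primal-dual theorems follow from a single dissipation identity. iii) We show that the prefactor in their Theorem 2.6 is false as printed, and we correct it. No result of LTL is used in the proofs.

**Overview of the Main Proof**

For a fixed multiplier $\mu\ge0$, consider

$$\Big(\frac{\mathrm d}{\mathrm dt}+\alpha\Big)\mathrm{KL}(q_t\,\|\,p^*_\mu).$$

The hypothesis makes this quantity nonpositive at $\mu=\lambda_t$. The theorem needs it to be nonpositive at the optimal multiplier $\mu=\lambda^*$. As a function of $\mu$, it equals a function maximized by $\lambda_t$ minus a function maximized by $\lambda^*$. So its value at $\lambda^*$ is at most its value at $\lambda_t$.

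The complete proof needs only Section 2.1, equation (13) and the proof of Theorem 2.10 in Appendix A.2.

## 2 Main Results

Section 2.1 sets out what the two flows have in common. Sections 2.2 and 2.3 state the results for each flow, and Appendix A proves them. Assumptions and theorems carry the numbers they have in LTL.

### 2.1 Review on Tilted Targets and Steepest Descent

**Tilted Targets** For $\mu\ge0$, let

$$L(q,\mu)=\mathrm{KL}(q\,\|\,p_0^*)+\mu\,\mathbb E_q[g],\qquad \Phi(\mu)=-\log\mathbb E_{p_0^*}[e^{-\mu g}],\qquad p_\mu^*=p_0^*\,e^{-\mu g+\Phi(\mu)}.$$

Taking the logarithm of $p^*_\mu$ gives

$$\mathrm{KL}(q\,\|\,p_\mu^*)=L(q,\mu)-\Phi(\mu). \tag{2}$$

A *solution* $(q^*,\lambda^*)$ of $\min_q\max_{\mu\ge0}L$ is a saddle point: $L(q^*,\mu)\le L(q^*,\lambda^*)\le L(q,\lambda^*)$ for all $q$ and all $\mu\ge0$. By (2), these inequalities imply

$$q^*=p^*_{\lambda^*},\qquad \Phi(\mu)\le L(q^*,\mu)\le L(q^*,\lambda^*)=\Phi(\lambda^*). \tag{3}$$

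**Steepest Descent** Let $\mathcal F_t$ be a Hilbert space of vector fields, with inner product $\langle\cdot,\cdot\rangle$. It is $L^2(q_t)$ for Langevin dynamics and a reproducing kernel Hilbert space for SVGD. Define $\mathbf r_t,\mathbf s_t\in\mathcal F_t$ by

$$\langle\mathbf r_t,\phi\rangle=\mathbb E_{q_t}[\nabla\log(p_0^*/q_t)^\top\phi],\qquad \langle\mathbf s_t,\phi\rangle=\mathbb E_{q_t}[\nabla g^\top\phi],\qquad\phi\in\mathcal F_t.$$

Both flows have the form

$$\partial_tq_t=-\nabla\cdot(q_t\phi_t),\qquad \phi_t=\mathbf r_t-\lambda_t\mathbf s_t,\qquad\lambda_t\ge0. \tag{4}$$

Write $F_t=\mathrm{KL}(q_t\,\|\,p_0^*)$, $G_t=\mathbb E_{q_t}[g]$ and $D_t=\|\phi_t\|$. The last is the discrepancy $\mathbb D_{\mathcal F_t}(q_t,p^*_{\lambda_t})$ of LTL. By (2),

$$K_t(\mu):=\mathrm{KL}(q_t\,\|\,p_\mu^*)=F_t+\mu G_t-\Phi(\mu). \tag{5}$$

The notation $\dot K_t(\mu)$ always means the time derivative with $\mu$ held fixed. Integration by parts in (4) gives $\dot F_t=-\langle\mathbf r_t,\phi_t\rangle$ and $\dot G_t=\langle\mathbf s_t,\phi_t\rangle$. Therefore

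$$\dot K_t(\lambda_t)=\dot F_t+\lambda_t\dot G_t=-D_t^2. \tag{6}$$

**Regularity** Like LTL, we study a given solution of (4) on $[0,\infty)$ for which this calculus is valid. That is, $\mathbf r_t$ and $\mathbf s_t$ exist, and $F_t$ and $G_t$ are finite and locally absolutely continuous with the derivatives above. The densities $p^*_{\lambda_t}$ and $p^*_{\lambda^*}$ are defined wherever they appear, and $g$ is integrable under them. Statements involving time derivatives hold for almost every $t$.

### 2.2 Primal-Dual Gradient Method

The primal-dual gradient flow (PDGF) is (4) with a locally absolutely continuous multiplier satisfying

$$\dot\lambda_t=\eta u_t,\qquad u_t:=G_t\,\mathbb I(\lambda_t>0\text{ or }G_t>0), \tag{7}$$

where $\eta>0$. Put $m_t=\mathbb E_{p^*_{\lambda_t}}[g]$ and $a_t=G_t-m_t$.

**Convergence Analysis**

**Assumption 2.1.** *For some $c_1,c_2>0$ and all $t\ge0$: (i) $a_t^2\le c_1D_t^2$; (ii) $a_t^2\le c_2K_t(\lambda_t)$.*

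**Assumption 2.2.** *For some $0<v_0\le v_1<\infty$ and all $t\ge0$, the variance of $g$ under $p^*_{\lambda_t}$ lies in $[v_0,v_1]$.*

The Lyapunov function of LTL can be written as

$$E_t=K_t(\lambda_t)+H_t,\qquad H_t=\sup_{\mu\ge0}\Phi(\mu)-\Phi(\lambda_t),$$

where the supremum is taken to be finite. Both terms are nonnegative. The following identity holds whether or not $\lambda_t$ is on the boundary.

**Lemma 2.3.** *Let $w_t=u_t-a_t$. Along PDGF,*

$$-\dot E_t=D_t^2-\eta a_t^2+\eta w_t^2, \tag{8}$$

$$m_t(\mu-\lambda_t)\le w_t(\mu-\lambda_t)\quad\text{for all }\mu\ge0. \tag{9}$$

**Theorem 2.4.** *Under Assumption 2.1(i), if $0<\eta<1/(2c_1)$, then*

$$-\dot E_t\ge\Delta_t:=(1-2c_1\eta)D_t^2+\tfrac12\eta u_t^2.$$

*For each $T>0$, some $t\in[0,T]$ has $\Delta_t\le E_0/T$.*

**Linear Convergence with Log-Sobolev like Condition** The linear rates of both flows rest on the next hypothesis.

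**Assumption 2.5.** *For some $c_3>0$ and all $t\ge0$, $K_t(\lambda_t)\le c_3D_t^2$.*

**Theorem 2.6 (corrected).** *Let $(q^*,\lambda^*)$ be a solution, let Assumptions 2.1, 2.2 and 2.5 hold, and let $0<\eta<1/c_1$. Along PDGF,*

$$\mathrm{KL}(q_t\,\|\,q^*)\le\alpha_1E_t\le\alpha_1e^{-\alpha_2t}E_0,$$

*where*

$$\alpha_1=\max\Big\{1+\frac{c_2}2,\ \frac{1+v_1}{v_0}\Big\},\qquad \alpha_2=\min\Big\{\frac{1-c_1\eta}{c_3},\ 2\eta v_0\Big\}.$$

LTL require $\eta<1/(2c_1)$ and have $\eta v_0/2$ in place of $2\eta v_0$, so this version is stronger in those respects. They also have $(1+v_1)/(2v_0)$ in place of $(1+v_1)/v_0$. Section 3 shows that this smaller prefactor fails. Their proof uses the variance bounds on the whole segment between $\lambda_t$ and $\lambda^*$, although Assumption 2.2 gives them only along the path. We justify that step.

### 2.3 Constraint Controlled Gradient Descent

Fix $\alpha\ge0$, and suppose that $\mathbf s_t\ne0$ for all $t$. The constraint controlled gradient flow (CCGF) is (4) with

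$$\lambda_t=\frac{\max(b_t,0)}{\|\mathbf s_t\|^2},\qquad b_t=\alpha G_t+\langle\mathbf r_t,\mathbf s_t\rangle. \tag{10}$$

**Convergence Analysis**

**Theorem 2.7.** *Along CCGF, $G_t\le e^{-\alpha t}G_0$. If $G_{t_0}\le0$, then $G_t\le0$ and $\dot F_t\le0$ for $t\ge t_0$.*

**Assumption 2.8.** *There is a finite $\lambda_{\max,+}\ge0$ such that $\lambda_t\le\lambda_{\max,+}$ whenever $G_t>0$.*

**Theorem 2.9.** *Under Assumption 2.8, for each $T>0$ some $t\in[0,T]$ has*

$$D_t^2+\alpha(-\lambda_tG_t)_+\le\frac{F_0+\lambda_{\max,+}(G_0)_+}{T}.$$

**Theorem 2.10 (main theorem).** *Let $(q^*,\lambda^*)$ be a solution, let Assumption 2.5 hold, and let $\alpha\le1/c_3$. Along CCGF,*

$$\mathrm{KL}(q_t\,\|\,q^*)\le e^{-\alpha t}\,\mathrm{KL}(q_0\,\|\,q^*)\qquad\text{for all }t\ge0.$$

The initial density may be infeasible, and the constraint may be active or inactive at $q^*$.

**Several Constraints and Discrete Time** The exchange step needs neither derivatives nor an explicit formula for the multiplier. For $g:\mathbb R^d\to\mathbb R^J$, take $\mu\in[0,\infty)^J$ and read $\mu g$ as $\mu^\top g$. Then (2), (3) and (5) are unchanged.

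**Proposition 2.11.** *Let $(q^*,\lambda^*)$ be a solution, $0\le\rho<1$ and $\varepsilon\ge0$. Let $q_k$ be densities and $\lambda_k\ge0$ multipliers, with $F_k$, $G_k$ and $\Phi(\lambda_k)$ finite. Suppose that for $k=0,1,\dots$,*

$$z_k:=G_{k+1}-\rho G_k\le0,\qquad\lambda_k^\top z_k=0,\qquad K_{k+1}(\lambda_k)\le\rho K_k(\lambda_k)+\varepsilon. \tag{11}$$

*Then $\mathrm{KL}(q_k\,\|\,q^*)\le\rho^k\,\mathrm{KL}(q_0\,\|\,q^*)+\varepsilon/(1-\rho)$.*

The last condition in (11) is a one-step bound for an unconstrained sampler with target $p^*_{\lambda_k}$. Vempala and Wibisono (2019, Lemma 3) prove a bound of this form for the unadjusted Langevin algorithm.

## 3 A Gaussian Example

We test the prefactor of Theorem 2.6 on an exact solution. Take the Langevin case with $d=1$ and

$$p_0^*=\mathcal N(1,v),\qquad g(\theta)=\theta,\qquad\eta=\frac1{4v^2},\qquad0<v<1.$$

Then $p^*_\mu=\mathcal N(1-\mu v,v)$ and $\Phi(\mu)=\mu-v\mu^2/2$. Hence $\lambda^*=1/v$ and $q^*=\mathcal N(0,v)$. With $x_t=e^{-t/(2v)}$, set

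$$q_t=\mathcal N(2x_t,v),\qquad\lambda_t=(1-x_t)/v.$$

Here $p^*_{\lambda_t}=\mathcal N(x_t,v)$, so $\phi_t=-x_t/v$ is the velocity of the mean $2x_t$. Also $\dot\lambda_t=x_t/(2v^2)=\eta G_t$ with $G_t>0$. The pair therefore solves PDGF, and

$$a_t=x_t,\qquad D_t^2=\frac{x_t^2}{v^2},\qquad K_t(\lambda_t)=H_t=\frac{x_t^2}{2v},\qquad\mathrm{KL}(q_t\,\|\,q^*)=\frac{2x_t^2}{v}=2E_t.$$

The hypotheses of LTL's Theorem 2.6 hold with $c_1=v^2$, $c_2=2v$, $c_3=v/2$ and $v_0=v_1=v$, including $\eta<1/(2c_1)$. At $v=1/2$ their prefactor is $3/2$, so their bound fails at $t=0$.

Moreover, for any $\kappa<1$, the prefactor $\max\{1+c_2/2,\ \kappa(1+v_1)/v_0\}$ is below $2$ when $v$ is close to $1$. The coefficient of the second entry of our $\alpha_1$ therefore cannot be lowered.

## 4 Related Works, Limitations, Conclusion

**Exchange vs. Direct Computation** The only earlier proof of Theorem 2.10 that we know is the last one in Appendix B.2 of LTL. It evaluates $\langle\phi_t,\mathbf s_t\rangle$ for each sign of $b_t$, and differentiates $\mathrm{KL}(q_t\,\|\,q^*)$ in each case. A separate chain of estimates converts the log-Sobolev bound from $p^*_{\lambda_t}$ to $q^*$ through a normalizing constant. Each part produces a term $\alpha(\lambda_t-\lambda^*)G_t$ of unknown sign, and these terms cancel at the end.

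The use of dual optimality and Grönwall's inequality is theirs. The simplification is to apply $\mathrm d/\mathrm dt+\alpha$ to (5) before choosing the multiplier. Both computations then become one comparison in which each difference has a known sign.

**Related Works** Identity (2) is classical in the theory of information projections (Csiszár, 1975). Comparing two maximizers by exchanging them is a standard device in convex analysis.

The closest finite-dimensional result is Proposition 2 of Muehlebach and Jordan (2022). It gives exponential decay of a strongly convex objective along a gradient flow with velocity constraints, and their analysis also uses duality for the velocity problem. The Euclidean counterpart of CCGF is the safe gradient flow of Allibhoy and Cortés (2024). For an accelerated version, Gao and Martínez (2026, Lemma 4.2) match the barrier gain to the decay rate. They obtain a term analogous to the quantity $(\lambda^*-\lambda_t)z_t$ that our exchange discards.

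For equality constraints on distributions, Eberle et al. (2016) obtain rates by comparing relative entropies with respect to different tilts. Aboubacrine Assadek (2026, Theorem 1.10) obtains exponential decay by assuming that the dissipation controls the gap to the constrained optimum itself.

On the primal-dual side, Maillet and Stoltz (2008) prove local convergence of a related feedback dynamics, and Chamon et al. (2024) analyze a stochastic discrete-time method. Our proof of Theorem 2.6 keeps the Lyapunov function and overall plan of LTL. It follows the pattern of descent-ascent analyses under two-sided Polyak–Łojasiewicz conditions (Yang et al., 2020; Doan, 2021).

**Limits, Future Directions** We do not prove existence or regularity of the flows, and we do not verify Assumption 2.5 for SVGD. Proposition 2.11 assumes a multiplier satisfying the implicit conditions (11). It does not cover the explicit particle updates of LTL, for which the error in those conditions would have to be estimated.

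## References

- M. A. Aboubacrine Assadek. A constrained Wasserstein gradient flow for mean-field Langevin dynamics. arXiv:2610.06343, 2026.
- A. Allibhoy and J. Cortés. Control barrier function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automatic Control*, 69(6), 2024.
- L. F. O. Chamon, M. R. Karimi and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1), 1975.
- T. T. Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. arXiv:2112.09579, 2021.
- S. Eberle, B. Niethammer and A. Schlichting. Gradient flow formulation and longtime behaviour of a constrained Fokker-Planck equation. arXiv:1612.01427, 2016.
- X. Gao and S. Martínez. Accelerated safe gradient flow. arXiv:2610.02433, 2026.
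- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29(1), 1998.
- Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
- X. Liu, X. T. Tong and Q. Liu. Sampling with trustworthy constraints: A variational gradient framework. *NeurIPS*, 2021.
- J.-B. Maillet and G. Stoltz. Sampling constraints in average: The example of Hugoniot curves. arXiv:0807.0558, 2008.
- M. Muehlebach and M. I. Jordan. On constraints in first-order optimization: A view from non-smooth dynamical systems. *JMLR*, 23, 2022.
- S. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. arXiv:1903.08568, 2019.
- J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

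## A Proofs

### A.1 Proofs for the primal dual method

We drop the index $t$ and write $K=K_t(\lambda_t)$. Differentiation under the integral gives $\Phi'(\mu)=\mathbb E_{p^*_\mu}[g]$ and $\Phi''(\mu)=-\mathrm{var}_{p^*_\mu}[g]$ inside the interval where $\Phi$ is finite. On a segment with endpoints among the $\lambda_t$ and $\lambda^*$, dominated convergence makes $\Phi$ and $\Phi'$ continuous up to the endpoints.

*Proof of Lemma 2.3.* Let $z=G-u$, so that $w=m-z$. By (7),

$$z\le0,\qquad\lambda z=0,\qquad uz=0.$$

Thus $(m-w)(\mu-\lambda)=\mu z\le0$, which is (9).

Up to a constant, $E=F+\lambda G-2\Phi(\lambda)$. So (6) gives $\dot E=-D^2+\eta u(G-2m)$. This is (8), because

$$a^2-w^2=(a+w)(a-w)=u(G-2m+z)=u(G-2m).\qquad\square$$

*Proof of Theorem 2.4.* Since $u=a+w$, we have $w^2\ge u^2/2-a^2$. Substituting this and $a^2\le c_1D^2$ into (8) gives $-\dot E\ge\Delta$. Hence $\int_0^T\Delta_t\,\mathrm dt\le E_0$, and $\Delta_t$ is at most its average at some $t\in[0,T]$. $\square$

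*Proof of Theorem 2.6.* Let $\delta=\lambda^*-\lambda$. By (3), $H=\Phi(\lambda^*)-\Phi(\lambda)$. By (8) and Assumptions 2.1(i) and 2.5,

$$-\dot E\ge\frac{1-c_1\eta}{c_3}K+\eta w^2. \tag{12}$$

*The variance bounds extend to the segment.* By (12), $\int_0^\infty w_t^2\,\mathrm dt<\infty$, so $\inf_t|w_t|=0$. Concavity of $\Phi$ and (9) give $H\le m\delta\le|w||\delta|$.

Since $v_0>0$, the function $g$ is not almost surely constant, so $\Phi$ is strictly concave. The ratio $(\Phi(\lambda^*)-\Phi(\mu))/|\lambda^*-\mu|$ is therefore positive, and it grows as $\mu$ moves away from $\lambda^*$ on either side. It follows that $\inf_t|\delta_t|=0$. By continuity, the path visits every point strictly between any $\lambda_t$ and $\lambda^*$. At all such points, $v_0\le-\Phi''\le v_1$.

*Decay of $E$.* Taylor's theorem at $\lambda$ gives $H=m\delta-V\delta^2/2$ for some $V\in[v_0,v_1]$. By (9),

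$$H\le w\delta-\frac{v_0}2\delta^2\le\frac{w^2}{2v_0}.$$

Now (12) gives $\dot E\le-\alpha_2E$, and so $E_t\le e^{-\alpha_2t}E_0$.

*Comparison with KL.* On the segment, $\Phi$ is $v_0$-strongly concave with its maximum at $\lambda^*$. Hence $\delta^2\le2H/v_0$. By (5), the bound $a\delta\le(a^2+\delta^2)/2$ and Assumption 2.1(ii),

$$\mathrm{KL}(q_t\,\|\,q^*)=K+\delta G-H=K+a\delta+\frac V2\delta^2\le\Big(1+\frac{c_2}2\Big)K+\frac{1+v_1}{v_0}H\le\alpha_1E.\qquad\square$$

### A.2 Proofs for the constraint controlled method

Let $z_t=\dot G_t+\alpha G_t$. By (4) and (10), $z_t=b_t-\lambda_t\|\mathbf s_t\|^2=\min(b_t,0)$. Hence

$$z_t\le0,\qquad\lambda_tz_t=0. \tag{13}$$

*Proof of Theorem 2.7.* Since $z_t\le0$, the function $e^{\alpha t}G_t$ is nonincreasing, which gives both claims on $G_t$. By (6) and $\lambda_tz_t=0$,

$$\dot F_t=-D_t^2+\alpha\lambda_tG_t. \tag{14}$$

This is nonpositive when $G_t\le0$. $\square$

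*Proof of Theorem 2.9.* By (14), Theorem 2.7 and Assumption 2.8,

$$D_t^2+\alpha(-\lambda_tG_t)_+=-\dot F_t+\alpha(\lambda_tG_t)_+\le-\dot F_t+\alpha e^{-\alpha t}\lambda_{\max,+}(G_0)_+.$$

Average over $[0,T]$ and use $F_T\ge0$. $\square$

*Proof of Theorem 2.10.* Applying $\mathrm d/\mathrm dt+\alpha$ to (5) with $\mu$ fixed gives

$$\dot K_t(\mu)+\alpha K_t(\mu)=(\dot F_t+\alpha F_t)+\mu z_t-\alpha\Phi(\mu).$$

Replacing $\mu=\lambda^*$ by $\mu=\lambda_t$ cannot decrease the right side: $\lambda^*z_t\le0=\lambda_tz_t$ by (13), and $\Phi(\lambda_t)\le\Phi(\lambda^*)$ by (3). With (6) and Assumption 2.5, this gives

$$\dot K_t(\lambda^*)+\alpha K_t(\lambda^*)\ \le\ \dot K_t(\lambda_t)+\alpha K_t(\lambda_t)\ \le\ -(1-\alpha c_3)D_t^2\ \le\ 0.$$

So $e^{\alpha t}K_t(\lambda^*)=e^{\alpha t}\,\mathrm{KL}(q_t\,\|\,q^*)$ is nonincreasing. $\square$

*Proof of Proposition 2.11.* By (5),

$$K_{k+1}(\mu)-\rho K_k(\mu)=(F_{k+1}-\rho F_k)+\mu^\top z_k-(1-\rho)\Phi(\mu).$$

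By (3) and (11), the value at $\mu=\lambda^*$ is at most the value at $\mu=\lambda_k$, which is at most $\varepsilon$. Thus $K_{k+1}(\lambda^*)\le\rho K_k(\lambda^*)+\varepsilon$, and iterating gives the claim. $\square$
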